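# Variational Bayes for Conjugate Graphical VARs Has Exact Means If and Only If the Graph Is Homogeneous

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a vector autoregression (VAR) with the natural conjugate prior, mean-field variational Bayes that separates the coefficients from the error precision matrix has two known exact properties. It reproduces the posterior means, and its KL divergence is the same for all data. We ask which zero restrictions on the precision matrix preserve them. Under the conjugate normal–G-Wishart prior with shape $\delta\ge2$, and at any given sample size, each property holds if and only if the graph has no induced path or cycle on four vertices. For every other graph, the mean of the precision matrix is wrong for almost every posterior scale matrix. We also determine how large the error can be. Take $M$ variables, $T$ observations, fixed lag length and prior shape, and $M/T$ below a small constant. Then the worst error over graphs and scale matrices, in posterior standard deviations, tends to zero if and only if $M=o(T^{5/7})$.

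## 1 Introduction

Variational Bayes (VB) replaces a posterior with the closest member of a tractable family. Its speed has made it a common choice for large VARs (e.g. Gefang et al., 2023; Bernardi et al., 2024). It is usually trusted for posterior means and distrusted for variances. For the natural conjugate VAR, Hajargasht (2019) supports this practice with exact calculations. The mean-field (MFVB) means of the coefficients and of the precision matrix are exactly right, and the KL divergence depends only on the dimensions and the degrees of freedom.

Those calculations leave the precision matrix unrestricted. In a large system one may wish to set many of its entries to zero according to a graph, and conjugacy survives such restrictions (Dawid and Lauritzen, 1993; Roverato, 2002; Carvalho and West, 2007). If conjugacy were the reason for the two exact properties, they would survive too. We ask when they do.

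Other results on exact means give sufficient conditions. MFVB recovers the mean of a Gaussian target (e.g. Giordano et al., 2018). Margossian and Saul (2025) and Marks et al. (2026) prove recovery of statistics that are fixed by a symmetry of the target, but Wishart-type posteriors are skewed. Katsevich and Rigollet (2024) bound the mean error of a different approximation, Gaussian VB. We know of no earlier characterization or error rate for MFVB under restrictions on the precision matrix.

We show that the two properties are equivalent and hold exactly for the homogeneous graphs. Sufficiency rests on the known transitive group action for these graphs (Letac and Massam, 2007; Tunçel and Vandenberghe, 2023). The main work is necessity, which must cover non-decomposable graphs at a single sample size. We obtain it from a graph operation of Kelmans (1981). For $M$ small relative to $T$, we then bound the mean error uniformly over all linear restrictions and all data, and give graphs that attain the bound up to a constant.

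Section 2 recalls MFVB and Section 3 applies it to graphical VARs. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

## 2 MFVB with Two Blocks

For a posterior $p(\theta_1,\theta_2|\mathbf Y)$, an MFVB solution is a global minimizer of
$$KL(q\|p)=E_q\ln\frac{q(\theta_1)q(\theta_2)}{p(\theta_1,\theta_2|\mathbf Y)}$$
over all product densities. We write $KL$ for the minimum. It equals the gap $\ln ML-\ln\underline{ML}$ between the log marginal likelihood and its best mean-field lower bound. The symbols $E_q$ and $E_p$ denote expectations under an MFVB solution and under the exact posterior.

## 3 MFVB for Graphical Vector Autoregressions

Given its initial values, a VAR with $M$ variables, $d$ lags and $T\ge1$ observations is
$$\mathbf Y=\mathbf{X\Gamma}+\mathbf E,$$
where $\mathbf X$ is $T\times p$ with $p=Md+1$, and the rows of $\mathbf E$ are independent $\mathcal N(0,\Omega^{-1})$. Our theorems condition on the data and hold for any Gaussian multi-equation regression with $p\ge1$ common regressors.

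***Restrictions.*** Let $L$ be a linear space of symmetric $M\times M$ matrices that contains a positive definite matrix. Let $D$ be its dimension and $K$ its cone of positive definite elements. We require $\Omega\in K$. For a graph $G$ on $\{1,\dots,M\}$, the space $L_G$ consists of the matrices that vanish at all pairs of distinct non-adjacent vertices.

We use the inner product $\langle x,y\rangle=\operatorname{tr}(xy)$, its norm $\|\cdot\|$, and the orthogonal projection $P$ onto $L$. Determinants are written $|\cdot|$.

***Normal–G-Wishart Conjugate Prior.*** Define densities on $K$ by
$$f_{t,s}(\Omega)=|\Omega|^t\exp\{-\langle s,\Omega\rangle-\psi_t(s)\},\tag{3.1}$$
where $\psi_t(s)$ is the log normalizing constant. The prior is
$$\mathbf\Gamma|\Omega\sim\mathcal{MN}(\underline{\mathbf\Gamma},\Omega^{-1},\underline{\mathbf V}),\qquad \Omega\sim f_{(\delta-2)/2,\,\underline{\mathbf S}/2},$$
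with $\underline{\mathbf V},\underline{\mathbf S}$ positive definite and $\delta\ge2$ throughout. Here $\operatorname{vec}(\mathbf\Gamma)$ has covariance $\Omega^{-1}\otimes\underline{\mathbf V}$. The complete graph gives the Wishart prior with $\delta+M-1$ degrees of freedom. Put
$$\bar{\mathbf V}=(\underline{\mathbf V}^{-1}+\mathbf X'\mathbf X)^{-1},\qquad \bar{\mathbf\Gamma}=\bar{\mathbf V}(\underline{\mathbf V}^{-1}\underline{\mathbf\Gamma}+\mathbf X'\mathbf Y),$$
$$\bar{\mathbf S}=\underline{\mathbf S}+(\mathbf Y-\mathbf X\bar{\mathbf\Gamma})'(\mathbf Y-\mathbf X\bar{\mathbf\Gamma})+(\bar{\mathbf\Gamma}-\underline{\mathbf\Gamma})'\underline{\mathbf V}^{-1}(\bar{\mathbf\Gamma}-\underline{\mathbf\Gamma}),$$
$$n=T+\delta-2,\qquad a=n/2,\qquad b=p/2,\qquad s=\bar{\mathbf S}/2.$$
The exact posterior is
$$\mathbf\Gamma|\Omega,\mathbf Y\sim\mathcal{MN}(\bar{\mathbf\Gamma},\Omega^{-1},\bar{\mathbf V}),\qquad\Omega|\mathbf Y\sim f_{a,s}.\tag{3.2}$$

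***The MFVB Posterior.*** We use the factorization $q(\mathbf\Gamma)q(\Omega)$. Let $m_t(s)$ be the mean of $f_{t,s}$. For $t>0$ and $m\in K$, exactly one density (3.1) has shape $t$ and mean $m$. Write $E_{t,m}$ for its expectation and set
$$J_t(m)=\ln|m|-E_{t,m}\ln|\Omega|\ \ge0,\qquad \Delta(m)=\int_a^{a+b}J_t(m)\,dt.\tag{3.3}$$
Let $Q(m,s)$ be $KL(f\|f_{a,s})$, where $f$ has shape $a$ and mean $m$. It vanishes only at $m=m_a(s)=E_p(\Omega)$. Appendix A shows that
$$KL=\min_{m\in K}\{\Delta(m)+Q(m,s)\}.\tag{3.4}$$
The MFVB solutions correspond to the minimizers $m$, and satisfy
$$q(\mathbf\Gamma)=\mathcal{MN}(\bar{\mathbf\Gamma},m^{-1},\bar{\mathbf V}),\qquad q(\Omega)=f_{a+b,\,s+bm^{-1}},\qquad m=m_{a+b}(s+bm^{-1}).\tag{3.5}$$
The mean of $\mathbf\Gamma$ is therefore always exact, and the question concerns $E_q(\Omega)=m$.

## 4 Approximation Error under Restrictions

A graph is *homogeneous* if no four of its vertices induce a path or a cycle. Examples are complete graphs, stars, and disjoint cliques all joined to a common clique. A chain of four or more variables is not homogeneous.

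**Theorem 1.** *Fix $T\ge1$, $p\ge1$, $\delta\ge2$ and a graph $G$, and let $L=L_G$. The following are equivalent.*

1. *$KL$ is the same for all positive definite $\bar{\mathbf S}$.*
2. *$E_q(\Omega)=E_p(\Omega)$ for all positive definite $\bar{\mathbf S}$.*
3. *$G$ is homogeneous.*

*If they fail, then for Lebesgue-almost every $\bar{\mathbf S}$ no MFVB solution has the exact mean of $\Omega$, and $KL$ is not constant on any nonempty open set.*

*If they hold, the unique MFVB solution is (3.5) with $m=E_p(\Omega)$. Number the vertices by nonincreasing degree $d_v$. Let $k_v$ count the neighbours of $v$ that precede it, and put $\nu_v=T+\delta+d_v$. Then*
$$KL=-\frac{Mp}{2}(1+\ln2)+\sum_{v=1}^M\left[\frac12\ln\frac{(\nu_v+p)^{\nu_v+p}}{\nu_v^{\nu_v}}-\ln\frac{\Gamma\{(T+\delta+k_v+p)/2\}}{\Gamma\{(T+\delta+k_v)/2\}}\right].\tag{4.1}$$

For the complete graph, (4.1) is the formula of Hajargasht (2019). Since $\bar{\mathbf S}-\underline{\mathbf S}$ does not involve $\underline{\mathbf S}$, a non-homogeneous graph gives a wrong mean for every data set and almost every prior scale. A closed-form posterior does not prevent this: the chain on four variables is decomposable, yet it fails.

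We measure the failure by the largest error in a linear function of $\Omega$, in units of its posterior standard deviation:
$$\mathrm{err}=\sup_{0\ne u\in L}\frac{|E_q\langle u,\Omega\rangle-E_p\langle u,\Omega\rangle|}{\operatorname{sd}_p\langle u,\Omega\rangle}.$$

**Theorem 2.** *Let $\delta\ge2$. If $n>M+1$, the MFVB solution is unique for every $L$ and $\bar{\mathbf S}$. There are also absolute constants $c,C>0$ such that the following hold whenever $M\le cn$, with*
$$r=\min(p,n)\,(M/n)^{5/2}.$$

*(a) For every $L$ and $\bar{\mathbf S}$,*
$$\left|KL-\frac D2\ln\Big(1+\frac pn\Big)\right|\le C\,\frac Mn\,D\ln\Big(1+\frac pn\Big).$$

*(b) If $r\le\sqrt n$, then $\mathrm{err}\le Cr$ for every $L$ and $\bar{\mathbf S}$.*

*(c) If $M\ge4$, some decomposable graph and some $\bar{\mathbf S}$ give $\mathrm{err}\ge cr$.*

Parts (a) and (b) need no bound on the degrees of the graph or on the condition number of $\bar{\mathbf S}$. They also cover equality restrictions among entries of $\Omega$.

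In a VAR with $d$ and $\delta$ fixed and $M\le cn$, the rate $r$ is of order $M^{7/2}/T^{5/2}$. Hence, as $T\to\infty$,
$$\sup_{G,\bar{\mathbf S}}\mathrm{err}\to0\quad\Longleftrightarrow\quad M=o(T^{5/7}).$$
Since $D\ge M$, part (a) shows that $KL$ diverges for every graph when $T^{1/2}\ll M\ll T^{5/7}$. The means remain accurate throughout this range. Table 1 gives magnitudes for the example used in part (c).

**Table 1.** Error of the MFVB mean in posterior standard deviations

| | $M=4$ | $M=20$ | $M=100$ | $M=160$ |
|---|---|---|---|---|
| Any homogeneous graph | 0 | 0 | 0 | 0 |
| Graph of Appendix C.5 | $9\times10^{-6}$ | 0.0017 | 0.14 | 0.41 |

*Here $T=196$, $d=4$ and $\delta=3$. The second row evaluates the right side of (C.11) at the root of (C.10), so it is a lower bound for err.*

## 5 Conclusion

Conjugacy alone does not give MFVB exact means or a data-free KL divergence. Under zero restrictions on the precision matrix, both properties require a homogeneous graph. For other graphs the mean error is almost always present. With a fixed lag length, it is uniformly negligible as long as $M=o(T^{5/7})$. Our error bounds hold for general linear restrictions, but we have classified exactness only for zero restrictions.

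## Appendix A: Derivation of (3.4) and (3.5)

The function $\psi_t(s)$ depends only on $Ps$. For $t>0$ and $s\in L$, it is finite exactly on the open cone
$$K^*=\{s\in L:\langle s,x\rangle>0\text{ for all nonzero }x\in\overline K\}.$$
Indeed, outside $K^*$ the integrand is nondecreasing along some direction in $\overline K$. By (D.1), $m_t$ is an analytic diffeomorphism from $K^*$ onto $K$. Call its inverse $s_t$ and put
$$H_t(m)=\min_s\{\psi_t(s)+\langle s,m\rangle\}.$$
This function is analytic in $(t,m)$. If $\mathcal V_t$ is the covariance operator of $\Omega$ on $L$ under $E_{t,m}$, then
$$\nabla H_t=s_t,\qquad\nabla^2H_t=-\mathcal V_t^{-1},\qquad\partial_tH_t=E_{t,m}\ln|\Omega|.$$
Consequently
$$\Delta(m)=H_a(m)-H_{a+b}(m)+b\ln|m|,\qquad Q(m,s)=\psi_a(s)+\langle s,m\rangle-H_a(m).\tag{A.1}$$

Take a product density with finite divergence. Both $\Omega$ and $\ln|\Omega|$ are integrable under it, because they have exponential moments under the posterior. With $m=E_q\Omega$,
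$$E_{q(\Omega)}\ln p(\mathbf\Gamma|\Omega,\mathbf Y)=\ln p(\mathbf\Gamma|m,\mathbf Y)+b(E_q\ln|\Omega|-\ln|m|).$$
Substitution gives
$$KL(q\|p)=KL\{q(\mathbf\Gamma)\|p(\mathbf\Gamma|m,\mathbf Y)\}+KL\{q(\Omega)\|f_{a+b,s_{a+b}(m)}\}+\Delta(m)+Q(m,s).$$
For each $m$, exactly one choice of factors makes the first two terms zero. The minimum over $m$ is attained, since $\Delta\ge0$ and $Q(\cdot,s)$ has compact sublevel sets in $K$ by (D.1). This proves (3.4). The first-order condition is $s_{a+b}(m)=P(s+bm^{-1})$, which gives (3.5).

For invertible $g$, the map $\Omega\mapsto g\Omega g'$ carries the family (3.1) on $L$ to the family on $gLg'$. Therefore
$$J_t^{\,gLg'}(gmg')=J_t^{\,L}(m),\qquad\Delta_{gLg'}(gmg')=\Delta_L(m).\tag{A.2}$$

## Appendix B: Proof of Theorem 1

### B.1 Reduction to constancy of $\Delta$

If $\Delta$ is constant, (3.4) has the unique minimizer $m_a(s)$, and $KL=\Delta$.

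Suppose $\Delta$ is not constant. It is analytic on a connected set, so its critical points form a null set. If $m_a(s)$ minimizes (3.4), then $\nabla\Delta(m_a(s))=0$. The map $s\mapsto m_a(s)$ is a projection followed by a diffeomorphism, so this happens only on a null set of $s$.

Now suppose also that $KL$ is constant near some $s_0$, and let $m$ be a minimizer at $s_0$. Then $s\mapsto\Delta(m)+Q(m,s)$ has a local minimum at $s_0$. Its gradient $m-m_a(s_0)$ must vanish, so $s_0$ lies in the null set. Thus $KL$ is constant on no nonempty open set.

It remains to prove (4.1), and that $\Delta_G=\Delta_{L_G}$ is constant exactly when $G$ is homogeneous.

We will need the value at the identity for an arbitrary graph. For diagonal $s$, rescaling the variables gives
$$\psi_t(s)=\psi_t(I)-\sum_v(t+1+d_v/2)\ln s_{vv}.$$
Sign changes show that $m_t(s)$ is diagonal. Hence $s_t(I)=\operatorname{diag}(t+1+d_v/2)$ and
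$$J_t(I)=\sum_v\ln(t+1+d_v/2)-\partial_t\psi_t(I).\tag{B.1}$$

Let $N[v]$ consist of $v$ and its neighbours. Call an edge $uv$ *crossing* if neither of $N[u]$, $N[v]$ contains the other. An edge is crossing exactly when it is the middle edge of an induced four-vertex path or lies on an induced four-cycle. So $G$ is homogeneous exactly when it has no crossing edge.

### B.2 Homogeneous graphs

In the numbering of the theorem, adjacent vertices $u<v$ satisfy $N[v]\subseteq N[u]$. Adding a multiple of row and column $v$ to row and column $u$ therefore preserves $L_G$. Symmetric elimination from the last vertex to the first uses only these operations. Followed by a rescaling, it takes any $m\in K$ to $I$. By (A.2), $\Delta_G$ is constant.

The earlier neighbours of each vertex form a clique. Thus $K$ is parametrized by $\Omega=\Theta\Theta'$, where $\Theta$ is upper triangular with positive diagonal and the zero pattern of $G$. The Jacobian is proportional to $\prod_v\Theta_{vv}^{k_v+1}$, so
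$$\psi_t(I)=\text{const}+\sum_v\ln\Gamma(t+1+k_v/2).$$
Integrating (B.1) over $[a,a+b]$ gives (4.1).

### B.3 Constancy passes to the Kelmans transform

For a crossing edge $uv$, let $W$ be the set of the other vertices. Partition it into four sets:

- $A$, the vertices adjacent to $u$ but not $v$;
- $B$, those adjacent to $v$ but not $u$;
- $C$, those adjacent to both;
- $Z$, those adjacent to neither.

Both $A$ and $B$ are nonempty. The Kelmans transform $G'$ replaces each edge $uw$, $w\in A$, by $vw$. It increases $\sum_w d_w^2$ by $2(\#A)(\#B)$.

**Lemma.** *If $\Delta_G$ is constant, then $\Delta_{G'}$ is constant with the same value.*

*Proof.* Let $g_\epsilon$ send $e_u$ to $e_v+\epsilon e_u$ and fix the other basis vectors. In $g_\epsilon L_Gg_\epsilon'$, the $\{u,v\}$ block is free and the $W$ block has its original pattern. The pair $(\Omega_{uw},\Omega_{vw})$ is free for $w\in C$ and zero for $w\in Z$. It is an arbitrary multiple of $(0,1)$ for $w\in B$, and of $(\epsilon,1)$ for $w\in A$. Hence $g_\epsilon L_Gg_\epsilon'\to L_{G'}$ as $\epsilon\to0$.

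Choose orthogonal maps $O_\epsilon\to\mathrm{id}$ of the space of symmetric matrices with $O_\epsilon L_{G'}=g_\epsilon L_Gg_\epsilon'$. Let $K$ and $K^*$ refer to $G'$, and put
$$\psi_{t,\epsilon}(s)=\ln\int_{L_{G'}}|O_\epsilon x|^t\,1\{O_\epsilon x\succ0\}\,e^{-\langle s,x\rangle}dx.$$
Fix $s\in K^*$. By compactness of the unit sphere, there is $\eta>0$ such that $\langle s,x\rangle\ge\eta\|x\|$ on the domain of integration for all small $\epsilon$. Dominated convergence gives $\psi_{t,\epsilon}\to\psi_t^{G'}$ on $K^*$. Convexity makes the convergence locally uniform.

For $m\in K$, the function $\psi_t^{G'}(s)+\langle s,m\rangle$ has a unique minimizer in the open set $K^*$. The minima of the convex functions $\psi_{t,\epsilon}(s)+\langle s,m\rangle$ therefore converge to $H_t^{G'}(m)$. Taking $t=a$ and $t=a+b$ in (A.1) yields
$$\Delta_{G'}(m)=\lim_{\epsilon\to0}\Delta_{g_\epsilon L_Gg_\epsilon'}(O_\epsilon m).$$
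By (A.2), the right side is the constant $\Delta_G$. ∎

### B.4 Structure of an extremal counterexample

Suppose some non-homogeneous graph on $M$ vertices has constant $\Delta$. Choose such a graph $G$ with $\sum_wd_w^2$ maximal. By the lemma, its transform $G'$ along any crossing edge $uv$ is homogeneous. Write $N'$ for neighbourhoods in $G'$.

In $G'$, the vertex $u$ is adjacent to all of $C\cup\{v\}$ and to none of $A\cup B$. Since $G'$ has no crossing edge,
$$N'[w]\subseteq N'[w']\quad\text{whenever }w\in A\cup B\text{ and }w'\in C\cup\{v\}\text{ are adjacent in }G'.\tag{B.2}$$
The graphs $G$ and $G'$ agree on $W$. We draw three consequences.

*(i) No edge joins $A\cup B$ to $Z$.* Take $w'=v$ in (B.2). Equivalently, for every crossing edge $uv$ of $G$, a vertex $w$ adjacent to exactly one endpoint and distinct from both satisfies $N[w]\subseteq N[u]\cup N[v]$.

*(ii) Either no edges or all edges between $A$ and $B$ are present.* If $w\in A$ has a neighbour in $B$, then $uw$ is a crossing edge of $G$, and $v$ is adjacent to $u$ but not $w$. Applying (i) to $uw$ gives $N[v]\subseteq N[u]\cup N[w]$. So $w$ is adjacent to all of $B$. The same holds with $A$ and $B$ exchanged, which proves the claim.

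*(iii) Suppose all edges between $A$ and $B$ are present. Let $C_1$ be the set of vertices in $C$ with a neighbour in $U=A\cup B$. Then $C_1$ is a clique joined to all of $U$.* By (B.2), a vertex of $C$ adjacent to $w\in U$ is adjacent to every other neighbour of $w$ in $W$. Both claims follow because $U$ is connected.

### B.5 Comparison at the identity

We compare normalizing constants by Schur complements, a method also used by Uhler et al. (2018). Subscripts denote principal submatrices.

In the integral defining $\psi_t^G(I)$, replace the $\{u,v\}$ block by its Schur complement. This ranges over all positive definite $2\times2$ matrices and integrates out. The remaining entries of column $u$ are supported on $A\cup C$. Their Gaussian integral is proportional to
$$|(\Omega_W^{-1})_{A\cup C}|^{-1/2}=(|\Omega_W|/|\Omega_{B\cup Z}|)^{1/2}.$$
Treat column $v$, and then $G'$, in the same way. By (i), there is a common factor $\gamma(t)$ such that
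$$\begin{aligned}
e^{\psi_t^G(I)}&=\gamma(t)\int|\Omega_W|^{t+1}|\Omega_Z|^{-1}(|\Omega_A||\Omega_B|)^{-1/2}e^{-\operatorname{tr}\Omega_W}d\Omega_W,\\
e^{\psi_t^{G'}(I)}&=\gamma(t)\int|\Omega_W|^{t+1}|\Omega_Z|^{-1}|\Omega_{A\cup B}|^{-1/2}e^{-\operatorname{tr}\Omega_W}d\Omega_W.
\end{aligned}\tag{B.3}$$
Let $\Lambda(t)$ be the first quantity divided by the second. Put $\alpha=\#A/2$, $\beta=\#B/2$ and $z=t+(3+\#C)/2$. Only the degrees of $u$ and $v$ change, so (B.1) gives
$$\begin{aligned}
J_t^G(I)-J_t^{G'}(I)&=\ln\frac{(z+\alpha)(z+\beta)}{z(z+\alpha+\beta)}-\partial_t\ln\Lambda(t)\\
&=\int_0^\alpha\!\!\int_0^\beta\frac{d\tau\,d\sigma}{(z+\sigma+\tau)^2}-\partial_t\ln\Lambda(t).
\end{aligned}\tag{B.4}$$

*No edges between $A$ and $B$.* Here $|\Omega_{A\cup B}|=|\Omega_A||\Omega_B|$, so $\Lambda=1$. Thus (B.4) is strictly positive for every $t>0$.

*All edges between $A$ and $B$.* Replace the $W\setminus U$ block of $\Omega_W$ by its Schur complement. By (iii), this changes only entries within the clique $C_1$. It therefore preserves the zero pattern and leaves $\Omega_Z$ unchanged. Integrating the entries between $U$ and $C_1$ gives a factor proportional to $|\Omega_U|^{\#C_1/2}$. With $z_1=t+(3+\#C_1)/2\le z$, we obtain
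$$\Lambda(t)=\frac{\int|\Omega_U|^{z_1-1/2}(|\Omega_A||\Omega_B|)^{-1/2}e^{-\operatorname{tr}\Omega_U}d\Omega_U}{\int|\Omega_U|^{z_1-1}e^{-\operatorname{tr}\Omega_U}d\Omega_U}.$$
Write the free $A\times B$ block as $\Omega_A^{1/2}\Xi\,\Omega_B^{1/2}$, so that $|\Omega_U|=|\Omega_A||\Omega_B||I-\Xi\Xi'|$. The integrals over $\Omega_A$ and $\Omega_B$ cancel. By (D.2),
$$\Lambda(t)=\frac{\int|I-\Xi\Xi'|^{z_1-1/2}d\Xi}{\int|I-\Xi\Xi'|^{z_1-1}d\Xi}=\frac{\Gamma(z_1+\alpha)\Gamma(z_1+\beta)}{\Gamma(z_1)\Gamma(z_1+\alpha+\beta)}.$$
Since $-(\ln\Gamma)'''(y)=\sum_{j\ge0}2(y+j)^{-3}>y^{-2}$,
$$\partial_t\ln\Lambda(t)=-\int_0^\alpha\!\!\int_0^\beta(\ln\Gamma)'''(z_1+\sigma+\tau)\,d\tau\,d\sigma>\int_0^\alpha\!\!\int_0^\beta\frac{d\tau\,d\sigma}{(z+\sigma+\tau)^2}.$$
Thus (B.4) is strictly negative for every $t>0$.

In either case, integration over $[a,a+b]$ gives $\Delta_G(I)\ne\Delta_{G'}(I)$. This contradicts the lemma and proves Theorem 1. ∎

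## Appendix C: Proof of Theorem 2

In C.1–C.3 we study $E=E_{t,m}$. By (A.2) we may assume $m=I\in L$. Put $x=\Omega-I$ and $\kappa=(M+1)/2$. The letters $c,C$ denote absolute constants that may change from line to line.

### C.1 Covariance bound and uniqueness

The squares of an orthonormal basis of all symmetric matrices sum to $\kappa I$. Expanding in an eigenbasis of the covariance operator, any centred random symmetric matrix $y$ therefore satisfies
$$Ey^2\preceq\kappa\,\lambda_{\max}(\operatorname{Cov}y)\,I.\tag{C.1}$$
The Hessian of $-\ln f_{t,s}$ is the form $w\mapsto t\|\Omega^{-1/2}w\Omega^{-1/2}\|^2$. By Cauchy–Schwarz, its inverse form at $u\in L$ is at most $\operatorname{tr}(u\Omega u\Omega)/t$. For $\|u\|=1$, (D.3) and (C.1) give
$$t\operatorname{Var}\langle u,\Omega\rangle\le1+E\operatorname{tr}(uxux)\le1+\operatorname{tr}(u^2Ex^2)\le1+\kappa\lambda_{\max}(\mathcal V_t).$$
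Hence
$$\mathcal V_t^{-1}\succeq(t-\kappa)\,\mathrm{id}.\tag{C.2}$$
For $0\le\theta\le1$, (A.1) shows that the Hessian of $\theta\Delta+Q$ at $I$ is
$$(1-\theta)\mathcal V_a^{-1}+\theta(\mathcal V_{a+b}^{-1}-b\,\mathrm{id})\succeq(a-\kappa)\,\mathrm{id}.\tag{C.3}$$
At a general $m$, the same bound holds in the norm $\|w\|_m=\|m^{-1/2}wm^{-1/2}\|$. If $n>M+1$, the objective (3.4) is thus strictly convex, which proves uniqueness.

### C.2 Moments, integration by parts, and part (a)

Assume that $\varepsilon=M/t$ is below a small absolute constant. In particular $t$ is large. Let $\ell=\|\ln\Omega\|_{op}$.

For a unit vector $e$, the ratio $|\Omega|/e'\Omega e$ is the determinant of a Schur complement, so it is log-concave in $\Omega$. By (D.4), the variable $y=e'\Omega e$ has a density equal to $y^t$ times a log-concave function. Its mean is one. By (D.4) again, its moment generating function is at most that of the gamma law with shape and rate $t+1$. Thus
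$$\Pr(|e'xe|>\tau)\le2\exp(-t\tau^2/4),\qquad0<\tau\le1.$$
Take $\tau=4\sqrt\varepsilon$ and a $1/4$-net of the sphere with at most $9^M$ points. This gives $\Pr(\|x\|_{op}\le8\sqrt\varepsilon)>1/2$, so the median of $\ell$ is at most $16\sqrt\varepsilon$.

Almost everywhere, $|\partial_w\ell|\le\|\Omega^{-1/2}w\Omega^{-1/2}\|$. By (D.3), the law of $\ell$ has Poincaré constant at most $1/t$. The tail bound (D.5) then gives
$$E(\ell^ke^{j\ell})\le C\varepsilon^{k/2}\tag{C.4}$$
for the finitely many pairs $j,k\ge0$ used below.

By (D.3) and (C.4), every 1-Lipschitz function on $L$ has variance at most $E\|\Omega\|_{op}^2/t\le C/t$. Hence (D.6) gives
$$\operatorname{Var}h\le(C/t)\,E\|\nabla h\|^2.\tag{C.5}$$
For bounded $k\ge1$ and $j\ge0$, the matrix $x^k\Omega^{-j}$ has operator norm at most $\ell^ke^{C\ell}$. Its derivative in a unit direction has norm at most $C\ell^{k-1}e^{C\ell}$. Consequently, for any symmetric $w$,
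$$E\|x^k\Omega^{-j}\|^2\le CM\varepsilon^k,\qquad\operatorname{Var}\langle w,x^k\Omega^{-j}\rangle\le C\varepsilon^{k-1}\|w\|^2/t.\tag{C.6}$$

Put $R=x^2\Omega^{-1}$, so that $\Omega^{-1}=I-x+R$. Write $R_w=\langle w,R\rangle$ and $\tilde R=P(R-ER)$. Let $\xi$ be an $L$-valued vector field that is polynomial of bounded degree in the entries of $\Omega$ and $\Omega^{-1}$. Boundary terms vanish because $t$ is large, so
$$E\operatorname{div}\xi+E\langle t\Omega^{-1}-s_t(I),\xi\rangle=0.$$
Constant fields give $s_t(I)=tPE\Omega^{-1}$. Therefore
$$tE\langle x,\xi\rangle=E\operatorname{div}\xi+tE\langle\tilde R,\xi\rangle.\tag{C.7}$$
We use three special cases, with $w\in L$:
$$t\operatorname{Cov}(h,\langle w,x\rangle)=E\partial_wh+t\operatorname{Cov}(h,R_w),\tag{C.7a}$$
$$t\operatorname{Cov}(h,\|x\|^2-\langle\tilde R,x\rangle)=E\partial_xh,\tag{C.7b}$$
$$E\langle x,\xi\rangle=E\langle\tilde R,\xi\rangle\quad\text{if }\xi\text{ is homogeneous quadratic in }x.\tag{C.7c}$$
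The first two take $\xi=(h-Eh)w$ and $\xi=(h-Eh)x$, where $\partial_x$ is the derivative in the direction $x$. The third applies (C.7) to $P\xi$, whose divergence is linear in $x$ and so has mean zero.

Define
$$F=\operatorname{tr}x-\ln|\Omega|,\qquad\Phi=F-\tfrac12\operatorname{tr}R,\qquad\Phi_4=\Phi-\tfrac16\operatorname{tr}x^3.$$
Then $J_t(I)=EF$. Differentiating the underlying scalar functions gives
$$\nabla\Phi_4=-\tfrac12P\{x^3(\Omega^{-1}+\Omega^{-2})\},\qquad|\Phi_4|\le e^{2\ell}\|x^2\|^2.$$

Since $\operatorname{tr}R=\|x\|^2-\langle R,x\rangle$, taking $\xi=x$ in (C.7) gives $E\operatorname{tr}R=D/t$. By (C.2) and (C.5), $E\|x\|^4\le C(D/t)^2$. Together with (C.4), this gives $E(e^{2\ell}\|x^2\|^2)\le C\varepsilon D/t$.

The last quantity bounds $E|\Phi_4|$, $E\|x^2\|^2$ and $E\|R\|^2$. By (C.7c) and Cauchy–Schwarz, it also bounds $|E\operatorname{tr}x^3|=|E\langle\tilde R,x^2\rangle|$. Thus, uniformly in $L$ and $m$,
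$$|J_t(m)-D/(2t)|\le CMD/t^2.$$
Integrate over $[a,a+b]$ and use $\inf\Delta\le KL\le\Delta(m_a(s))$. This proves (a).

### C.3 The gradient of $J_t$

We claim that
$$\mathcal V_t^{-1}\preceq2t\,\mathrm{id},\qquad\|\nabla J_t(I)\|\le C\sqrt M\,\varepsilon^2.\tag{C.8}$$
Fix $u\in L$ with $\|u\|=1$. Apply (C.7a) with $h=\langle u,x\rangle$ and $w=u$. By (C.6), $t\operatorname{Var}\langle u,x\rangle\ge1-C\sqrt\varepsilon$, which proves the first claim.

Tilting the density in the direction $u$ moves its mean at rate $\mathcal V_tu$. Hence $\langle\nabla J_t,\mathcal V_tu\rangle=\operatorname{Cov}(F,\langle u,x\rangle)$. It suffices to bound $t$ times this covariance by $C\sqrt M\varepsilon^2$.

By (C.7a),
$$t\operatorname{Cov}(F,\langle u,x\rangle)=-ER_u+t\operatorname{Cov}(F,R_u).$$
Set $w=PER$. Then
$$F=\Phi+\tfrac12(\|x\|^2-\langle\tilde R,x\rangle)-\tfrac12\langle w,x\rangle,\qquad\partial_xR=2R-x^3\Omega^{-2}.$$
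Applying (C.7b) with $h=R_u$ cancels the leading term $ER_u$ and leaves
$$t\operatorname{Cov}(F,\langle u,x\rangle)=-\tfrac12E\langle u,x^3\Omega^{-2}\rangle-\tfrac t2\operatorname{Cov}(R_u,\langle w,x\rangle)+t\operatorname{Cov}(\Phi,R_u).\tag{C.9}$$
By (C.6), both $\|w\|$ and $(E\|\tilde R\|^2)^{1/2}$ are at most $C\sqrt M\varepsilon$. We bound the three terms in turn.

*First term.* We have $x^3\Omega^{-2}=x^3-x^4(\Omega^{-1}+\Omega^{-2})$. The quartic part contributes at most $C\sqrt M\varepsilon^2$ by (C.6). By (C.7c), $E\langle u,x^3\rangle=E\langle\tilde R,xux\rangle$. This obeys the same bound because $\|xux\|\le\|x\|_{op}^2$.

*Second term.* By (C.7a),
$$t\operatorname{Cov}(R_u,\langle w,x\rangle)=E\langle u,w-\Omega^{-1}w\Omega^{-1}\rangle+t\operatorname{Cov}(R_u,R_w).$$
The matrix $w-\Omega^{-1}w\Omega^{-1}$ equals the mean-zero matrix $xw+wx$ plus a remainder of norm at most $C\ell^2e^{C\ell}\|w\|$. By (C.4) and (C.6), both terms on the right are at most $C\varepsilon\|w\|\le C\sqrt M\varepsilon^2$ in absolute value.

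*Third term.* Put $h=\operatorname{tr}x^3-E\operatorname{tr}x^3$. By (C.5) and (C.6),
$$\operatorname{Var}\Phi_4\le\frac{CM\varepsilon^3}t,\quad\operatorname{Var}h\le\frac{CM\varepsilon^2}t,\quad\operatorname{Var}R_u\le\frac{C\varepsilon}t,\quad\operatorname{Var}(R_u-\langle u,x^2\rangle)\le\frac{C\varepsilon^2}t.$$
So the third term differs from $\frac t6E(h\langle u,x^2\rangle)$ by at most $C\sqrt M\varepsilon^2$.

Write $u\circ x=(ux+xu)/2$ and $\zeta=\langle\tilde R,u\circ x\rangle$. Apply (C.7) to $\xi=hP(u\circ x)$. The field $P(u\circ x)$ has constant divergence and $Eh=0$, so
$$tE(h\langle u,x^2\rangle)=3E\langle x^2,P(u\circ x)\rangle+t\operatorname{Cov}(h,\zeta).$$
By (C.7c), the expectation on the right equals $E\langle\tilde R,x\circ P(u\circ x)\rangle$. It is bounded by $C\sqrt M\varepsilon^2$ because $\|x\circ P(u\circ x)\|\le\|x\|_{op}^2$.

The gradient of $\zeta$ is $P(u\circ\tilde R)$ plus a term of norm at most $C\ell^2e^{C\ell}$. By (C.1) and (C.6),
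$$E\|u\circ\tilde R\|^2\le\operatorname{tr}(u^2E\tilde R^2)\le C\kappa\varepsilon/t\le C\varepsilon^2.$$
Hence $\operatorname{Var}\zeta\le C\varepsilon^2/t$ by (C.5), and $t|\operatorname{Cov}(h,\zeta)|\le C\sqrt M\varepsilon^2$. This proves (C.8).

### C.4 Part (b)

Integrate (C.8) over $t\in[a,a+b]$. At every $m$, the gradient of $\Delta$ has norm at most $CM^{5/2}b/\{a(a+b)\}$ in the norm dual to $\|\cdot\|_m$.

Let $m(\theta)$ minimize $\theta\Delta+Q$. By (D.1) and (C.3), it exists, is unique and is smooth in $\theta\in[0,1]$. It runs from $E_p\Omega$ to $E_q\Omega$. Differentiating its first-order condition and using (C.3) gives
$$\|\dot m(\theta)\|_{m(\theta)}\le\frac{CM^{5/2}b}{a(a+b)(a-\kappa)}\le\frac{Cr}{\sqrt n}.$$
Normalize so that $m(0)=I$. Then $\|\dot m\|\le(1+\|m-I\|)\,Cr/\sqrt n$. If $r\le\sqrt n$, Gronwall's inequality gives $\|m(1)-I\|\le Cr/\sqrt n$. By (C.8),
$$\mathrm{err}=\|\mathcal V_a^{-1/2}(m(1)-I)\|\le\sqrt n\,\|m(1)-I\|\le Cr.$$

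### C.5 Part (c)

Let $k=\lfloor M/4\rfloor$. Take a clique $U=U_1\cup U_2$ whose two halves have $k$ vertices each. Add $k$ vertices joined exactly to $U_1$ and $k$ vertices joined exactly to $U_2$. Leave any remaining vertices isolated. This graph is decomposable.

Suppose all off-diagonal entries of $s$ outside the $U$ block are zero. Taking the Schur complement in the $U$ block and integrating gives, with $\alpha=k/2$,
$$\psi_t(s)=\text{const}-(t+k+\tfrac12)\ln|s_U|-\alpha\ln(|s_{U_1}||s_{U_2}|)-\sum_{w\notin U}(t+1+d_w/2)\ln s_{ww}.$$
By sign symmetry, $m_t(s)$ has the same block structure. Its $U$ block is
$$(t+k+\tfrac12)s_U^{-1}+\alpha\operatorname{diag}(s_{U_1}^{-1},s_{U_2}^{-1}).$$

Let $s$ equal the identity except that its $U_1\times U_2$ and $U_2\times U_1$ blocks are $\rho I_k$, with $\rho=1/2$. Put $z=a+k+\frac12$. The $U$ block of the exact mean has eigenvalues $\{z+\alpha(1\pm\rho)\}/(1\pm\rho)$.

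We now solve (3.5). Outside $U$, take $m_{ww}=a+1+d_w/2$. On $U$, seek a solution for which $s+bm^{-1}$ has diagonal blocks $\sigma I_k$ and off-diagonal blocks $\sigma\tau I_k$. If $\phi_\pm$ are the eigenvalues of $m_U$, the equations are
$$\sigma(1\pm\tau)=1\pm\rho+b/\phi_\pm,\qquad\sigma(1\pm\tau)\phi_\pm=z+b+\alpha(1\pm\tau).$$
They hold for some $\sigma>0$ provided $\phi_\pm=\{z+\alpha(1\pm\tau)\}/(1\pm\rho)$ and
$$2\operatorname{artanh}\rho-2\operatorname{artanh}\tau=\int_{z+\alpha(1-\tau)}^{z+\alpha(1+\tau)}\frac{b\,dy}{y(y+b)}.\tag{C.10}$$
By the intermediate value theorem, (C.10) has a root $\tau\in(0,\rho)$. By strict convexity, the resulting stationary point is the MFVB solution.

Put $\eta=\alpha b/\{(z+k)(z+k+b)\}\le1$. The right side of (C.10) is at least $2\tau\eta$ and the left side is at most $\frac83(\rho-\tau)$. Hence $\rho-\tau\ge\eta/5$.

Consider the trace of the $U_1\times U_2$ block of $\Omega$. Its two means differ by $k\alpha(\rho-\tau)/(1-\rho^2)$. Its posterior variance is
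$$\tfrac14\partial_\rho^2\psi_a(s)=\frac{zk(1+\rho^2)}{2(1-\rho^2)^2}.$$
Therefore
$$\mathrm{err}\ge\alpha(\rho-\tau)\sqrt{\frac{2k}{z(1+\rho^2)}}.\tag{C.11}$$
For $4\le M\le cn$, this is at least a constant times $k^{5/2}b/\{a^{3/2}(a+b)\}$, which is of order $r$. ∎

## Appendix D: Results on Distributions, Integrals and Inequalities

**(D.1)** Consider a natural exponential family of Lebesgue densities that are positive exactly on an open convex set $K$, with an open natural parameter space. Its mean map is an analytic diffeomorphism onto $K$. The convex conjugate of the cumulant generating function of any member has compact sublevel sets contained in $K$ (Barndorff-Nielsen, 1978, Chapter 9).

**(D.2)** For real $i\times j$ matrices $\Xi$ and $y>-1$ (Hua, 1963),
$$\int_{\Xi\Xi'\prec I}|I-\Xi\Xi'|^y\,d\Xi=\pi^{ij/2}\prod_{l=1}^i\frac{\Gamma\{y+(l+1)/2\}}{\Gamma\{y+(l+j+1)/2\}}.$$

**(D.3)** If a density on an open convex set is $e^{-\varphi}$ with $\nabla^2\varphi\succ0$, then $\operatorname{Var}h\le E\langle\nabla h,(\nabla^2\varphi)^{-1}\nabla h\rangle$ for locally Lipschitz, square-integrable $h$ (Brascamp and Lieb, 1976).

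**(D.4)** Marginals of log-concave functions are log-concave (Prékopa, 1973). If two densities $f_1,f_2$ on an interval have equal means and $f_1/f_2$ is log-concave, then $\int\phi f_1\le\int\phi f_2$ for every convex $\phi$ (Whitt, 1985).

**(D.5)** The Poincaré constant of a law is the least $\lambda$ such that $\operatorname{Var}h\le\lambda E\|\nabla h\|^2$ for all locally Lipschitz $h$. A real variable with Poincaré constant $\lambda$ exceeds its median by $\tau$ with probability at most $C\exp(-c\tau/\sqrt\lambda)$ (Gromov and Milman, 1983).

**(D.6)** The Poincaré constant of a log-concave law is at most an absolute constant times the supremum of the variances of 1-Lipschitz functions (Milman, 2009).
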